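\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ex}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\eop}{\hfill$\Box$\medskip}
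\numberwithin{equation}{section}

\begin{document}
\title{Duality For Constrained Risk-Sensitive Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper develops a duality theory for finite constrained risk-sensitive Markov decision processes (CRSMDPs) under history-dependent policies. Any number of risk-sensitive and standard constraints, over finite and infinite horizons, is allowed. The dual involves only unconstrained problems on the original state space. Its multipliers act inside the exponential and evolve as a martingale. For irreducible models with discount factor $\beta$, the duality gap is a fraction $O((1-\beta)^{1/3})$ of the range of the costs, uniformly in the risk factor. With constant multipliers, or with Markov policies, this fraction need not vanish. For long-run risk-sensitive criteria the solution is exact. The achievable cost vectors of every finite model form a finite union of polyhedra, and those of an irreducible model form a single polyhedron. In the irreducible case this polyhedron also describes the $T$-horizon problem to within $O(\log T)$, and an optimal long-run policy can be run with work per epoch linear in the number of constraints.
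\end{abstract}

\section{Introduction}
In a finite Markov decision process (MDP), a controller observes a state, picks an action, pays a cost, and moves to a random state whose law depends on the current state and action. A policy is \textbf{Markov} if it looks only at the current state and epoch, and \textbf{history-dependent} in general. The standard criterion is the expectation of the aggregate cost $Y$. The \textbf{risk-sensitive} (RS) criterion of \cite{HM} replaces it by $\gamma^{-1}\log\E e^{\gamma Y}$, which penalizes the upper tail of $Y$ when $\gamma>0$.

RS problems without constraints are well understood. Work in \cite{Jaq} gave ultimately stationary optimal policies for discounted costs. The long-run problem is an eigenvalue problem \cite{HM,Roth}, and the passage from discounted to long-run costs is studied in \cite{BPS}. Constrained problems without risk sensitivity are equally well understood \cite{Alt}. Their theory rests on two facts. The achievable cost vectors form a polyhedron, and Lagrange multipliers reduce the problem to unconstrained MDPs on the same state space.

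Much less is known about constrained RS MDPs (CRSMDPs). The finite-horizon linear program of \cite{KKH} adds accumulated costs to the state, and its size grows exponentially with the horizon. Reference \cite{KBKH}, which is our starting point, formulated the discounted problem with several RS and standard constraints over finite and infinite horizons. It proved that an optimum among Markov policies exists when one of them is feasible, approximated it by truncating the horizon, and again used an augmented state for computation. Reference \cite{SK} derived a necessary fixed-point condition for an optimal Markov policy and combined it with random restarts. For long-run costs, \cite{Bor} gave linear programs for stationary policies under an RS constraint; see also the survey \cite{BB}. We know of no earlier RS counterpart of either of the two facts above. The obstacle is that a weighted sum of RS criteria, or of exponential moments, is not an RS criterion.

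We place the multipliers inside the exponential instead. For a probability vector $\lambda$, H\"older's inequality gives
\begin{equation}
\log\E\, e^{\gamma\sum_j\lambda_jY_j}\le\sum_j\lambda_j\log\E\, e^{\gamma Y_j}.\label{holder}
\end{equation}
Minimizing the left side is an unconstrained RS problem, so each $\lambda$ gives a necessary condition for feasibility. For a fixed policy, \eqref{holder} is usually far from tight. The main contribution of this paper is that these conditions are nevertheless \emph{sufficient} in the long run for irreducible models. For discounted costs they become sufficient, up to a lower-order error, once $\lambda$ is replaced by a martingale. We also recover the polyhedral structure, although the criteria are nonlinear, and determine the long-run achievable set of every finite model with RS criteria. Unlike \cite{KBKH,SK,Bor}, we optimize over all policies. Example \ref{exMarkov} shows that the restriction to Markov policies can cost a constant fraction of the range of the costs.

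Several tools are borrowed. Testing a vector of costs against half-spaces is the idea of Blackwell's approachability theorem \cite{Bla}. It was extended to stochastic games in \cite{SS} and to mean-payoff games in \cite{CV}, and our long-run policy follows the block construction of \cite{CV}. Concavification and optimization over martingales come from games with incomplete information \cite{AM}, and from \cite{CR} for time-dependent payoffs. Entropy smoothing and exponential weights are standard in online learning \cite{CL}. Lemma \ref{lemRev} is a variant of a result on reverse convex programs \cite{HJ}.

Section \ref{secModel} sets up the problem and its dual, and Section \ref{secMain} states the main results. They are proved in Section \ref{secProofs}, and Section \ref{secAlgo} discusses computation. The appendices contain the proofs of the lemmas and two counterexamples.

\section{Model Framework}\label{secModel}
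Let $\cS$ and $\cA$ be finite sets of states and actions, with transition probabilities $p(s'|s,a)$ and initial state $x$. The state and action at epoch $t\ge0$ are $X_t$ and $A_t$. A policy $\pi$ may be randomized and history-dependent. A \textbf{rule} is a map from states to actions. Fix a risk factor $\gamma>0$. For a bounded random variable $Y$, write
\[
\CE_\gamma[Y]:=\gamma^{-1}\log\E e^{\gamma Y},\qquad \CE_0[Y]:=\E Y.
\]
The conditional versions of both operators are monotone, commute with adding a known quantity, and have the tower property. Vector inequalities are read componentwise, and $\odot$ is the componentwise product. The unit vectors are $e_j$, and $\one$ is the vector of ones.

Let $c=(c_1,\ldots,c_k):\cS\times\cA\to[-C,C]^k$ be the immediate costs. Cost $j$ carries weights $\alpha_{j,t}\in[0,1]$ that are non-increasing in $t$. Write $\alpha_t=(\alpha_{j,t})_j$, and assume that the \textbf{effective horizon} $H:=\sum_t\|\alpha_t\|_\infty$ is positive and finite. Fix $1\le k_0\le k$.

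\begin{defn}\textbf{[RS and standard criteria:]}
Let $Y_j:=\sum_{t\ge0}\alpha_{j,t}c_j(X_t,A_t)$. Under a policy $\pi$, set $J_j(\pi):=\CE_\gamma[Y_j]$ for $j\le k_0$ and $J_j(\pi):=\E Y_j$ for $j>k_0$.
\end{defn}

\subsection{Problem Statement}
Given bounds $b_2,\ldots,b_k$, the CRSMDP is
\begin{equation}
\inf_\pi\{J_1(\pi):J_j(\pi)\le b_j\text{ for }j=2,\ldots,k\}.\tag{$P$}\label{P}
\end{equation}
The weights $\beta^t$ and $\beta^t1_{\{t<T_j\}}$ give the four kinds of constraints in \cite{KBKH}, with $H=1/(1-\beta)$. An upper bound on an exponential moment with another risk factor, of either sign, is covered by rescaling $c_j$. We treat all bounds at once by studying the \textbf{achievable set}
\[
\cV:=\{b\in\R^k:J(\pi)\le b\text{ for some }\pi\}.
\]

For the weights $1_{\{t<T\}}$, the vector $Y$ is $S_T:=\sum_{t<T}c(X_t,A_t)$. We then write $J^{(T)}$ and $\cV_T$ for $J$ and $\cV$. The \textbf{long-run} criteria are $\bar J_j(\pi):=\limsup_TJ_j^{(T)}(\pi)/T$, and $\cV_\infty$ is their achievable set.

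\subsection{The Dual Problem}
For $\theta\ge0$ with $\|\theta\|_1\le1$, and $r\in\{0,\gamma\}$, the unconstrained long-run problem with cost $\theta\cdot c$ has the optimality equation
\begin{equation}
\rho+h(s)=\min_a\big\{\theta\cdot c(s,a)+\CE_r[h(X_1)\mid X_0=s,A_0=a]\big\},\quad s\in\cS.\label{OE}
\end{equation}

\begin{ass}\label{A}
There is $D\ge1$ such that, for all such $\theta$ and $r$, equation \eqref{OE} has a solution $(\rho_r(\theta),h)$ with $\max h-\min h\le DC\|\theta\|_1$.
\end{ass}

Call the model \textbf{irreducible} if every rule induces an irreducible chain. Such a model satisfies Assumption \ref{A} with a constant $D$ that depends on neither $\gamma$ nor the costs (Lemma \ref{lemIrr}).

Let $\Delta$ be the set of probability vectors in $\R^k$, and let $F$ be the face on which $\lambda_j=0$ for all $j>k_0$. Put $r(\lambda):=\gamma$ on $F$ and $r(\lambda):=0$ off $F$, and define
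\[
G_t(\lambda):=\rho_{r(\lambda)}(\alpha_t\odot\lambda).
\]
If all criteria are RS and discounted by $\beta$, this is simply $\rho_\gamma(\beta^t\lambda)$.

\begin{defn}\textbf{[Dual function and dual set:]}
For $u\in\Delta$, let
\[
W(u):=\sup\ \E\sum_{t\ge0}G_t(\lambda_t),
\]
where the supremum is over $\Delta$-valued martingales $(\lambda_t)$ with mean $u$, each $\lambda_t$ taking finitely many values. Let $\cD:=\{b\in\R^k:u\cdot b\ge W(u)\text{ for all }u\in\Delta\}$.
\end{defn}

These martingales live on an auxiliary probability space. The MDP enters only through the numbers $\rho_r(\theta)$. The set $\cD$ is closed and convex, and contains every vector that dominates one of its points.

\section{Main results}\label{secMain}
The first result says that the dual set describes the achievable set up to an error of lower order than $CH$, which is the scale of the criteria.

\begin{thm}\label{thm1}\textbf{[Duality with martingale multipliers:]}
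Suppose Assumption \ref{A} holds, and let
\[
\varepsilon:=15\,C\big(DH^2\max\{1,\log k\}\big)^{1/3}.
\]
Then, for every initial state,
\begin{equation}
\cV+\varepsilon\one\subseteq\cD\qquad\text{and}\qquad\cD+\varepsilon\one\subseteq\cV.\label{incl}
\end{equation}
Deterministic policies suffice for the second inclusion. If some policy meets every constraint of \eqref{P} with slack $\sigma\ge2\varepsilon$, then the value of \eqref{P} differs from
\[
z^*:=\min\{z:(z,b_2,\ldots,b_k)\in\cD\}
\]
by at most $2\varepsilon+4CH\varepsilon/\sigma$.
\end{thm}

Example \ref{exConst} shows that constant multipliers can leave a gap of order $H$. The reason is that discounting lowers the effective risk factor over time. Without discounting, constant multipliers suffice, and in the long run the gap disappears. For RS criteria we can then drop Assumption \ref{A} as well.

A \textbf{sub-model} is a nonempty set $U\subseteq\cS\times\cA$ such that $p(\cS_U|s,a)=1$ for all $(s,a)\in U$, where $\cS_U$ is the set of states appearing in $U$. For a rule $f$ on $\cS_U$ that uses only pairs in $U$, define the matrix
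\[
M_{f,\lambda}(s,s'):=e^{\gamma\lambda\cdot c(s,f(s))}p(s'|s,f(s)),\qquad s,s'\in\cS_U.
\]
Write its spectral radius as $e^{\gamma\rho^f(\lambda)}$, and let $\rho^U:=\min_f\rho^f$.

\begin{thm}\label{thm2}\textbf{[Exact polyhedral solution in the long run:]}
\begin{enumerate}[(i)]
\item Suppose all criteria are RS. For every finite model,
\[
\cV_\infty=\bigcup_{U:\,x\in\cS_U}\cP_U,\qquad
\cP_U:=\{b:\lambda\cdot b\ge\rho^U(\lambda)\text{ for all }\lambda\in\Delta\},
\]
and each $\cP_U$ is a polyhedron.
\item Suppose Assumption \ref{A} holds, and allow standard criteria. Then $\cV_\infty$ equals
\[
\cP:=\{b:\lambda\cdot b\ge\rho_\gamma(\lambda)\text{ on }F,\ \ \lambda\cdot b\ge\rho_0(\lambda)\text{ on }\Delta\},
\]
and $\cP$ is a polyhedron.
\end{enumerate}
\end{thm}

In both cases a feasible long-run problem has an optimal policy, and its value is piecewise linear in the bounds. In case (ii) the value is that of a finite linear program. Polyhedral geometry also gives a much smaller finite-horizon error than Theorem \ref{thm1}.

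\begin{thm}\label{thm3}\textbf{[Logarithmic gap over a finite horizon:]}
Suppose the model is irreducible and all criteria are RS. There is a constant $\Gamma$, depending only on $p$, $c$ and $\gamma$, such that for all $T\ge2$,
\[
\cV_T+DC\,\one\subseteq T\cP\qquad\text{and}\qquad T\cP+(\Gamma\log T)\one\subseteq\cV_T.
\]
\end{thm}

Thus exponential moments that pass the tests \eqref{holder} can be attained simultaneously, up to a factor polynomial in $T$.

\begin{rem}
By Theorem \ref{thm2}(ii), the two kinds of constraints separate in the long run. Bounds are achievable exactly when the RS bounds are achievable on their own and all the bounds are achievable in expectation. For instance, one policy is optimal for both the RS average and the expected average of the same cost.
\end{rem}

\begin{rem}
Some hypothesis is needed for convexity. Let both of two criteria be RS, and let the first action select one of two absorbing states with cost vectors $(1,0)$ and $(0,1)$. Randomizing gives $\bar J=(1,1)$, so $\cV_\infty$ is a union of two quadrants.
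\end{rem}

\section{Proofs of the Main Results}\label{secProofs}

\subsection{Proof Outline of Theorem \ref{thm1}}\label{sub1}
We cut time into blocks and freeze the weights in each block. The dual then becomes a backward recursion on $\Delta$. For the first inclusion, an optimal martingale tells us how to change the transition law against a given policy. For the second, we build a potential from the recursion and solve one unconstrained problem per block.

\subsubsection{Estimates for one block}
\begin{lem}\label{lemIrr}
An irreducible model satisfies Assumption \ref{A} with $D=\max\{1,2D_0\}$, where $D_0$ is the largest expected time to reach one state from another under a rule.
\end{lem}

Let Assumption \ref{A} hold for the rest of this subsection. For each $(\theta,r)$, fix a solution $h$ as in the assumption and a rule $f_{\theta,r}$ attaining the minimum in \eqref{OE}. Define
\[
q_{\theta,r}(s'|s,a)\propto p(s'|s,a)e^{rh(s')},\qquad
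\kappa_{\theta,r}(s,a):=\gamma^{-1}\KL\big(q_{\theta,r}(\cdot|s,a)\,\|\,p(\cdot|s,a)\big),
\]
where $\KL$ is relative entropy. Note that $q_{\theta,0}=p$ and $\kappa_{\theta,0}=0$.

\begin{lem}\label{lemBlock}
Let $\xi$ be the sum of $\theta\cdot c(X_t,A_t)$ over a block of $B$ epochs. The following hold conditionally on the history up to the first state of the block.
\begin{enumerate}[(i)]
\item Every policy has $\CE_r[\xi]\ge B\rho_r(\theta)-DC\|\theta\|_1$. Under $f_{\theta,r}$ we have $\CE_r[\xi]\le B\rho_r(\theta)+DC\|\theta\|_1$.
\item Under $f_{\theta,0}$, the variance of $\xi$ is at most $4BDC^2\|\theta\|_1$.
\item If the transitions follow $q_{\theta,r}$, then every policy has
\[
\E\Big[\xi-\sum_{t\text{ in the block}}\kappa_{\theta,r}(X_t,A_t)\Big]\ge B\rho_r(\theta)-DC\|\theta\|_1.
\]
\end{enumerate}
Moreover, $\rho_r(0)=0$, $\rho_0\le\rho_\gamma$, and $|\rho_r(\theta)-\rho_r(\theta')|\le C\|\theta-\theta'\|_1$.
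\end{lem}

In particular, $|W|\le CH$.

\subsubsection{The dual as a backward recursion}
Fix an integer $1\le B\le H$, and choose $N\ge1$ with $\sum_{t\ge NB}\|\alpha_t\|_\infty\le1$. For $0\le n<N$, block $n$ consists of the epochs $nB\le t<(n+1)B$. Let $\hat\alpha_t:=\alpha_{nB}$ in block $n$, and $\hat\alpha_t:=0$ for $t\ge NB$. Since the weights are monotone,
\begin{equation}
\sum_t|\alpha_{j,t}-\hat\alpha_{j,t}|\le(B-1)\sum_n(\alpha_{j,nB}-\alpha_{j,(n+1)B})+1\le B.\label{round}
\end{equation}
Define
\[
a_n:=\|\alpha_{nB}\|_\infty,\qquad Z_n:=\alpha_{nB}\odot\!\!\sum_{t\text{ in block }n}\!\!c(X_t,A_t),\qquad y_n:=\sum_{i<n}Z_i.
\]
By \eqref{round} and monotonicity,
\begin{equation}
\|Y-y_N\|_\infty\le CB,\qquad\|Z_n\|_\infty\le BCa_n,\qquad\sum_na_n\le1+\frac HB\le\frac{2H}B.\label{basic}
\end{equation}
Let $\cav$ denote the least concave majorant on $\Delta$, and set
\[
g_n:=B\,G_{nB},\qquad w_N:=0,\qquad w_n:=\cav(g_n+w_{n+1}).
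\]

\begin{lem}\label{lemCav}
Each $w_n$ is bounded, concave and upper semicontinuous, and $|w_0-W|\le CB$. For each $u\in\Delta$ there is a finitely-valued martingale $\mu_0,\ldots,\mu_{N-1}$ in $\Delta$ with mean $u$ and $w_0(u)=\E\sum_ng_n(\mu_n)$.
\end{lem}

\subsubsection{A lower bound for every policy}
\begin{prop}\label{propLow}
For all $\pi$ and $u\in\Delta$, we have $u\cdot J(\pi)\ge W(u)-2CB-2DCH/B$.
\end{prop}

\noindent\textit{Proof.} Let $\PP$ be the law of the process under $\pi$, and take the martingale $\mu$ of Lemma \ref{lemCav}. Fix a path of $\mu$ of positive probability. Let $\QQ$ be the law obtained when $\pi$ is used, the transitions in block $n$ follow $q_{\theta,r}$ with $\theta=\alpha_{nB}\odot\mu_n$ and $r=r(\mu_n)$, and later transitions follow $p$. Let $\bar z_n:=\E_\QQ Z_n$, and let $\bar\kappa_n$ be the $\QQ$-expectation of the sum of $\kappa_{\theta,r}(X_t,A_t)$ over block $n$. Both depend only on $\mu_0,\ldots,\mu_n$. By the chain rule, $\KL(\QQ\|\PP)=\gamma\sum_n\bar\kappa_n$.

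We claim that
\begin{equation}
J_j(\pi)\ge\E_\QQ Y_j-\sum_n\bar\kappa_n\qquad\text{whenever }\mu_{N-1,j}>0.\label{gibbs}
\end{equation}
For $j\le k_0$, this is the Gibbs inequality $\CE_\gamma[Y_j]\ge\E_\QQ Y_j-\gamma^{-1}\KL(\QQ\|\PP)$. For $j>k_0$, recall that a nonnegative martingale cannot leave zero. Hence $\mu_{n,j}>0$ and $r(\mu_n)=0$ for all $n$. So $\QQ=\PP$, and \eqref{gibbs} is an equality.

Multiply \eqref{gibbs} by $\mu_{N-1,j}$, sum over $j$, and use \eqref{basic} to get
\[
\mu_{N-1}\cdot J(\pi)\ge\sum_n(\mu_{N-1}\cdot\bar z_n-\bar\kappa_n)-CB.
\]
Now average over the paths of $\mu$. The martingale property gives $\E[\mu_{N-1}\cdot\bar z_n]=\E[\mu_n\cdot\bar z_n]$. Lemma \ref{lemBlock}(iii) gives $\mu_n\cdot\bar z_n-\bar\kappa_n\ge g_n(\mu_n)-DCa_n$. Hence $u\cdot J(\pi)\ge w_0(u)-CB-2DCH/B$, and Lemma \ref{lemCav} finishes the proof. \eop

\subsubsection{Construction of a policy}
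Fix $b\in\cD$ and $\eta>0$, and let $\Ent(\lambda):=-\sum_j\lambda_j\log\lambda_j$. For $E\in\{\Delta,F\}$, define the potential
\[
\Phi_n^E(y):=\max_{\lambda\in E}\big\{\lambda\cdot(y-b)+w_n(\lambda)+\eta^{-1}\Ent(\lambda)\big\}.
\]
The definition and Lemma \ref{lemCav} give
\begin{equation}
\Phi_0^\Delta(0)\le CB+\frac{\log k}\eta,\qquad\Phi_n^F\le\Phi_n^\Delta,\qquad\Phi_N^E(y)\ge y_j-b_j\ \text{ if }e_j\in E.\label{pot}
\end{equation}

\begin{lem}\label{lemStep}
If $\lambda$ attains the maximum in $\Phi_{n+1}^E(y)$, then for all $z\in\R^k$,
\[
\Phi_{n+1}^E(y+z)\le\Phi_n^E(y)+\lambda\cdot z-g_n(\lambda)+\tfrac\eta2\|z\|_\infty^2.
\]
\end{lem}

So, up to a small term, the potential changes by the \emph{scalar} cost $\lambda\cdot z$. An unconstrained RS rule controls the exponential moment of this scalar, and thereby controls all the RS criteria at once.

\begin{prop}\label{propUp}
For every $\zeta>0$ there is a deterministic policy $\pi$ with
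\[
\max_j\,(J_j(\pi)-b_j)\le4CB+\frac{\log k}\eta+\eta HBC^2+\frac{2DCH}B+\zeta+\frac{16DC^3H^2}{\zeta^2}.
\]
\end{prop}

\noindent\textit{Proof.} The policy has two modes. At the start of block $n$, it selects $\lambda_n$ and a rule as follows, with $\theta_n:=\alpha_{nB}\odot\lambda_n$.
\begin{itemize}
\item \emph{Neutral mode:} $\lambda_n$ attains $\Phi_{n+1}^\Delta(y_n)$, and the rule is $f_{\theta_n,0}$.
\item \emph{Cautious mode:} $\lambda_n$ attains $\Phi_{n+1}^F(y_n)$, and the rule is $f_{\theta_n,\gamma}$.
\end{itemize}
Let $\mathcal H_n$ be the history up to the first state of block $n$, and put
\[
m_n:=\sum_{i<n}\big(\lambda_i\cdot Z_i-\E[\lambda_i\cdot Z_i\mid\mathcal H_i]\big).
\]
Let $\nu$ be the first $n<N$ with $m_n>\zeta$, or $N$ if there is none. The policy is neutral in blocks $n<\nu$ and cautious in blocks $n\ge\nu$. After the last block it uses any fixed rule.

Put $\chi_n:=(DC+\eta B^2C^2/2)a_n$. By \eqref{basic}, $\sum_n\chi_n\le2DCH/B+\eta HBC^2$.

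In a neutral block, Lemma \ref{lemBlock}(i) and $\rho_0\le\rho_\gamma$ give $\E[\lambda_n\cdot Z_n\mid\mathcal H_n]\le g_n(\lambda_n)+DCa_n$. Also $m_\nu\le\zeta+2BC$. Summing Lemma \ref{lemStep} over the neutral blocks therefore gives, on every path,
\begin{equation}
\Phi_\nu^\Delta(y_\nu)\le\Phi_0^\Delta(0)+\zeta+2BC+\sum_{n<\nu}\chi_n.\label{neutral}
\end{equation}
In a cautious block, $g_n(\lambda_n)=B\rho_\gamma(\theta_n)$. Lemmas \ref{lemBlock}(i) and \ref{lemStep} then give
\begin{equation}
\CE_\gamma\big[\Phi_{n+1}^F(y_{n+1})\mid\mathcal H_n\big]\le\Phi_n^F(y_n)+\chi_n.\label{cautious}
\end{equation}

Let $\varepsilon_0$ be the bound in the proposition without its last term. Iterate \eqref{cautious} from $\nu$ to $N$, conditionally on $\mathcal H_\nu$. Together with \eqref{neutral} and \eqref{pot}, this yields $\CE_\gamma[\Phi_N^F(y_N)]\le\varepsilon_0-CB$. By \eqref{pot} and \eqref{basic}, $J_j(\pi)-b_j\le\varepsilon_0$ for all $j\le k_0$.

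Now let $j>k_0$. On the event $\{\nu=N\}$, \eqref{neutral} gives $Y_j-b_j\le\varepsilon_0$. On its complement $Y_j-b_j\le2CH$, because $b_j\ge W(e_j)\ge-CH$. The increments of the martingale $m_{n\wedge\nu}$ are orthogonal, so Lemma \ref{lemBlock}(ii) gives
\[
\PP(\nu<N)\le\frac{\E m_\nu^2}{\zeta^2}\le\frac{4BDC^2\sum_na_n}{\zeta^2}\le\frac{8DC^2H}{\zeta^2}.
\]
Hence $J_j(\pi)-b_j\le\varepsilon_0+16DC^3H^2/\zeta^2$. \eop

\subsubsection{Proof of Theorem \ref{thm1}}
Let $\ell:=\max\{1,\log k\}$ and $\Lambda:=(DH^2\ell)^{1/3}$. If $D\ell>H$, then $\Lambda>H$, and \eqref{incl} follows from $|J_j|\le CH$ and $|W|\le CH$. Otherwise $1\le DH/\Lambda\le\Lambda\le H$. Choose
\[
B:=\lfloor DH/\Lambda\rfloor,\qquad\eta:=\ell/(C\Lambda),\qquad\zeta:=4C\Lambda.
\]
Then $B\le\Lambda$ and $DH/B\le2\Lambda$. The error in Proposition \ref{propLow} is at most $6C\Lambda$. The six terms in Proposition \ref{propUp} are at most $4,1,1,4,4,1$ times $C\Lambda$. This proves \eqref{incl}.

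For the last assertion, write $b':=(b_2,\ldots,b_k)$. The policy with slack shows that $d:=(CH+\varepsilon,\,b'-(\sigma-\varepsilon)\one)$ lies in $\cD$. So $z^*$ exists, and $z^*\ge-CH$.

If $\pi$ is feasible, then $(J_1(\pi)+\varepsilon,\,b'+\varepsilon\one)\in\cD$. Mixing this point with $d$, with weight $\varepsilon/\sigma$ on $d$, gives $z^*\le J_1(\pi)+\varepsilon+2CH\varepsilon/\sigma$. Conversely, mix $(z^*,b')$ with $d$, with weight $\varepsilon/(\sigma-\varepsilon)\le\min\{1,2\varepsilon/\sigma\}$ on $d$. This shows that $(z^*+\varepsilon+4CH\varepsilon/\sigma,\,b'-\varepsilon\one)\in\cD$. By \eqref{incl}, some feasible policy has $J_1\le z^*+2\varepsilon+4CH\varepsilon/\sigma$. \eop

\subsection{Proof Outline of Theorem \ref{thm2}}\label{sub2}
Necessity follows from \eqref{holder}, applied within the sub-model that a policy visits. Sufficiency uses a simpler form of the potential above. Assumption \ref{A} is replaced by the following classical facts about unconstrained problems (compare \cite{King,Roth}).

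\begin{lem}\label{lemGrowth}
Let $U$ be a sub-model.
\begin{enumerate}[(i)]
\item Each $\rho^f$ is convex and continuous on $\Delta$, with $|\rho^f|\le C$. There are numbers $\delta_n\to0$ such that $\CE_\gamma[\lambda\cdot S_n]\le n(\rho^f(\lambda)+\delta_n)$ under $f$, for all $f$, all $\lambda\in\Delta$ and all initial states in $\cS_U$.
\item For each $\lambda\in\Delta$ there is a state in $\cS_U$ from which every policy using only pairs in $U$ has $\CE_\gamma[\lambda\cdot S_T]\ge T\rho^U(\lambda)$ for all $T$.
\end{enumerate}
\end{lem}

Thus $\rho^U$ is a minimum of finitely many convex functions. The next lemma turns this into polyhedrality.

\begin{lem}\label{lemRev}
Let $Q$ be a polytope and let $K_1,\ldots,K_l$ be closed convex sets. Then $\conv\cl(Q\setminus\bigcup_iK_i)$ is a polytope or is empty.
\end{lem}

\subsubsection{Proof of Theorem \ref{thm2}}
\textit{Polyhedrality in (i).} Apply Lemma \ref{lemRev} to $Q=\Delta\times[-C-1,C]$ and the epigraphs of the functions $\rho^f$. What remains of $Q$ is $\{(\lambda,z)\in Q:z<\rho^U(\lambda)\}$. A vector $b$ lies in $\cP_U$ exactly when $\lambda\cdot b\ge z$ on this set. It is enough to check this at the finitely many vertices of its closed convex hull.

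\textit{Necessity in (i).} Suppose $\bar J(\pi)\le b$. The pairs that occur with positive probability under $\pi$ form a sub-model $U$ with $x\in\cS_U$. Given $\lambda\in\Delta$, take the state from Lemma \ref{lemGrowth}(ii). Some history, of length $\tau$ and probability $p_0>0$, ends in that state. After it, $\pi$ uses only pairs in $U$. By \eqref{holder},
\[
\lambda\cdot J^{(\tau+T)}(\pi)\ge\CE_\gamma[\lambda\cdot S_{\tau+T}]\ge\gamma^{-1}\log p_0-C\tau+T\rho^U(\lambda).
\]
Dividing by $T$ and letting $T\to\infty$ gives $\lambda\cdot b\ge\rho^U(\lambda)$.

\textit{Sufficiency in (i).} Let $b\in\cP_U$ with $x\in\cS_U$. We now use blocks of growing length. Block $n\ge1$ has $n$ epochs and total cost vector $Z_n$. Put $y_1:=0$, and define
\begin{equation}
\eta_n:=n^{-3/2},\qquad\lambda_{n,j}:=\frac{e^{\eta_ny_{n,j}}}{\sum_ie^{\eta_ny_{n,i}}},\qquad y_{n+1}:=y_n+Z_n-nb.\label{hedge}
\end{equation}
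In block $n$, minimize $\CE_\gamma[\lambda_n\cdot Z_n]$ over the $n$-step policies that use only pairs in $U$. By Lemma \ref{lemGrowth}(i),
\begin{equation}
\CE_\gamma[\lambda_n\cdot(y_{n+1}-y_n)\mid\mathcal H_n]\le n\delta_n.\label{blockwin}
\end{equation}

Let $\Psi_n:=\eta_n^{-1}\log\big(k^{-1}\sum_je^{\eta_ny_{n,j}}\big)$ and $C':=C+\|b\|_\infty$. By Jensen's inequality, this expression does not increase when $\eta_n$ is lowered. Hoeffding's lemma for the distribution $\lambda_n$ then gives
\[
\Psi_{n+1}\le\Psi_n+\lambda_n\cdot(y_{n+1}-y_n)+\tfrac12\eta_n(nC')^2.
\]
We have $\Psi_1=0$ and $y_{n,j}\le\Psi_n+\eta_n^{-1}\log k$. By \eqref{blockwin} and the tower property,
\[
\CE_\gamma[y_{N+1,j}]\le(N+1)^{3/2}\log k+\sum_{n\le N}\big(n\delta_n+\tfrac12C'^2\sqrt n\big)=o(N^2).
\]
The first $N$ blocks contain $N(N+1)/2$ epochs, and an unfinished block changes the costs by $O(N)$. Hence $\bar J\le b$.

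\textit{Part (ii).} By Lemma \ref{lemBlock}(i), $\rho_r(\lambda)$ is the minimum over rules $f$ of
\[
\limsup_n\ n^{-1}\max_s\CE_r[\lambda\cdot S_n\mid X_0=s],
\]
evaluated under $f$. These functions of $\lambda$ are convex and Lipschitz. The polyhedrality argument above, applied on $F$ and on $\Delta$, shows that $\cP$ is a polyhedron.

For the weights $1_{\{t<T\}}$ we have $\cD=T\cP$. Indeed, since $\rho_0\le\rho_\gamma$, a vector $b$ lies in $\cP$ exactly when $\rho_{r(\lambda)}(\lambda)\le\lambda\cdot b$ on $\Delta$. This implies $W(u)\le Tu\cdot b$ for all $u$, and constant martingales give the converse.

By Theorem \ref{thm1}, $J^{(T)}(\pi)/T+O(T^{-1/3})\one\in\cP$ for every $\pi$. So $\cV_\infty\subseteq\cP$. Conversely, let $b\in\cP$. From any state, Theorem \ref{thm1} gives an $n$-step policy with $J^{(n)}\le nb+O(n^{2/3})\one$. Use these policies in succession for $n=1,2,\ldots$. By the tower property the errors add, and they total $o(N^2)$ after $N$ blocks. Hence $\bar J\le b$. \eop

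\subsection{Proof Outline of Theorem \ref{thm3}}\label{sub3}
The error in Theorem \ref{thm1} comes mainly from the curvature of the potential and from changing the rule. We remove the first loss by using a finite sum of exponentials, chosen so that one rule serves all its dominant terms. We remove the second by changing the rule at returns to a fixed state.

\begin{lem}\label{lemCover}
Let finitely many closed convex sets $K_f$ cover $\Delta$. There are a finite set $\cL\subseteq\Delta$ containing $e_1,\ldots,e_k$ and a function $\omega:\cL\to[0,\infty)$ with the following property. For all $y\in\R^k$ and $R>0$, the set
\[
\cL(y,R):=\Big\{\lambda\in\cL:\lambda\cdot y-R\omega(\lambda)>\max_{\lambda'\in\cL}\big(\lambda'\cdot y-R\omega(\lambda')\big)-R\Big\}
\]
is contained in a single $K_f$.
\end{lem}

Fix $b\in\cP$. For each rule $f$ on $\cS$, let $K_f:=\{\lambda\in\Delta:\rho^f(\lambda)\le\lambda\cdot b\}$. These closed convex sets cover $\Delta$, because $\rho_\gamma=\min_f\rho^f$. Take $\cL$ and $\omega$ from the lemma. In this subsection put $y_t:=\gamma(S_t-tb)$, and fix a state $s_0$. For an integer $L\ge1$, a \textbf{cycle} lasts until the next arrival at $s_0$ or for $L$ steps, whichever is shorter.

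\begin{lem}\label{lemCycle}
There are $\phi:\cS\to[1,\infty)$ and constants $\Gamma_0,\delta>0$, independent of $L$, with the following property. If $\lambda\in\cL\cap K_f$, the rule $f$ is used from the state $s$, and $\tau$ is the length of the first cycle, then
\[
\E\big[e^{\lambda\cdot y_\tau}\phi(X_\tau)\big]\le(1+\Gamma_0e^{-\delta L})\,\phi(s).
\]
\end{lem}

\subsubsection{Proof of Theorem \ref{thm3}}
By \eqref{holder} and Lemma \ref{lemBlock}(i), $\lambda\cdot J^{(T)}(\pi)\ge T\rho_\gamma(\lambda)-DC$ for all $\pi$ and $\lambda\in\Delta$. This is the first inclusion.

For the second, keep $b$ fixed and define
\[
\Psi(s,y):=\phi(s)\sum_{\lambda\in\cL}e^{\lambda\cdot y-R\omega(\lambda)}.
\]
When a cycle starts at $(X_t,y_t)=(s,y)$, choose $f$ with $\cL(y,R)\subseteq K_f$ and use it throughout the cycle. Let $\bar\phi:=\max\phi$ and $C'':=\gamma(C+\|b\|_\infty)$.

By Lemma \ref{lemCycle}, the expectation of each term of $\Psi$ with $\lambda\in\cL(y,R)$ grows over the cycle by a factor of at most $1+\Gamma_0e^{-\delta L}$. Every other term is at most $\bar\phi e^{C''L-R}\Psi(s,y)$ at the end of the cycle. So the conditional expectation of $\Psi$ grows by a factor of at most
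\[
1+\Gamma_0e^{-\delta L}+|\cL|\,\bar\phi\,e^{C''L-R}.
\]
Choose first $L$ and then $R$, both $O(\log T)$, so that this is at most $1+1/T$.

Let $T'$ be the first end of a cycle at or after $T$. It comes after at most $T$ cycles, and $T'<T+L$. Optional stopping gives
\[
\E\Psi(X_{T'},y_{T'})\le(1+1/T)^T\,\Psi(x,0)\le3\bar\phi|\cL|.
\]
Keeping only the term $\lambda=e_j$, we obtain
\[
\E e^{y_{T,j}}\le3\bar\phi|\cL|\,e^{R\omega(e_j)+C''L}.
\]
Hence $J^{(T)}\le Tb+O(\log T)\one$ from every initial state.

It remains to make the constant independent of $b$. The polyhedron $\cP$ lies in $\{b\ge-C\one\}$. So each $b\in\cP$ dominates a convex combination $\sum_it_ib^i$ of the finitely many vertices of $\cP$. Split the horizon into periods whose lengths are within $1$ of $t_iT$, and use the policy for $b^i$ in period $i$. By the tower property, the total error is $O(\log T)$ uniformly in $b$. \eop

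\section{Solution of Long-Run CRSMDPs}\label{secAlgo}
The policy of Theorem \ref{thm1} needs the functions $w_n$ on $\Delta$, which may be expensive to compute for large $k$. The long-run problem needs no such computation, and not even its own optimal value. Suppose Assumption \ref{A} holds and all criteria are RS. To minimize $\bar J_1$ subject to $\bar J_j\le b_j$ for $j\ge2$, start from $y_1=0$ and repeat the following steps for $n=1,2,\ldots$.
\begin{enumerate}[(a)]
\item Compute $\lambda_n$ from $y_n$ as in \eqref{hedge}.
\item Solve the unconstrained $n$-step RS problem with cost $\lambda_n\cdot c$ by backward induction. Let $V_n(s)$ be the optimal value of $\CE_\gamma$ from state $s$.
\item Let $z_n$ be the least number $z\ge-C$ with $n\lambda_n\cdot(z,b_2,\ldots,b_k)\ge\min_sV_n(s)$.
\item Follow the policy from (b) for $n$ epochs, observe the total cost vector $Z_n$, and set $y_{n+1}:=y_n+Z_n-n(z_n,b_2,\ldots,b_k)$.
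\end{enumerate}
Averaged over a block, this takes $O(|\cS|^2|\cA|+k|\cS||\cA|)$ real arithmetic operations per epoch, counting $\exp$ and $\log$ as operations.

\begin{prop}
If the long-run problem is feasible, this policy is feasible and optimal.
\end{prop}

\noindent\textit{Proof.} Let $b_1\in[-C,C]$ be the optimal value, so that $b\in\cP$ by Theorem \ref{thm2}(ii). Apply the equality case of \eqref{tele} below, starting from a state that minimizes $h$. It gives $\min_sV_n(s)\le n\rho_\gamma(\lambda_n)\le n\lambda_n\cdot b$. Hence $-C\le z_n\le b_1$. By Lemma \ref{lemBlock}(i), $\max V_n-\min V_n\le2DC$. So \eqref{blockwin} holds with $2DC$ in place of $n\delta_n$. The argument following \eqref{blockwin}, with $C'=2C+\|b\|_\infty$, gives $\CE_\gamma[y_{N+1,j}]\le o(N^2)$ for all $j$. Since $z_n\le b_1$, it follows that $\bar J\le b$. \eop

In contrast, deciding feasibility is hard. Related hardness results for approachability appear in \cite{MT}.

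\begin{prop}
Deciding whether $0\in\cV_\infty$ is coNP-hard for irreducible models with RS criteria, when $k$ and $\gamma$ are part of the input.
\end{prop}

\noindent\textit{Proof.} Take a formula in disjunctive normal form with $l$ variables and three distinct literals per term. The states are $o$, $o'$ and the $2l$ literals, and the actions are the terms. From $o$, a term leads to each of its literals, or to $o'$, with probability $1/4$. From $o'$ the next state is a uniform literal, and from a literal it is $o$. The model is irreducible. Index the criteria by the literals. Set $c(o)=0$, $c(o')=-\one$ and $c(v)=e_{\neg v}-e_v$ for a literal $v$, and take $\gamma=2l$.

Suppose the formula is a tautology. Given $\lambda$, choose an assignment in which every true literal $v$ has $\lambda_v\ge\lambda_{\neg v}$, and always play a term that it satisfies. Every excursion from $o$ then has total $\lambda\cdot c$ at most $0$, so $\rho_\gamma(\lambda)\le0$.

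Otherwise, let $\lambda$ be uniform on the true literals of a falsifying assignment. Every term has a false literal $v$, and the loop $o,v,o$ has weight $e^{\gamma/l}/4>1$ in $M_{f,\lambda}$. So $\rho_\gamma(\lambda)>0$. By Theorem \ref{thm2}(ii), $0\in\cV_\infty$ exactly for tautologies. \eop

\section{Conclusions}
Over long horizons, a CRSMDP is governed by unconstrained RS problems whose costs are mixtures of the given costs. The mixing weights are constant for long-run criteria and form a martingale under discounting. The long-run description is exact and polyhedral. The discounted description has an additive error and is informative when $H$ is large compared with $D\max\{1,\log k\}$. We have not treated discounted models that violate Assumption \ref{A}. We also leave open whether a logarithmic gap holds for a fixed discounted model, and whether the logarithm in Theorem \ref{thm3} can be removed.

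\appendix
\section{Proofs for Results from Subsection \ref{sub1}}

\noindent\textit{Proof of Lemma \ref{lemIrr}.} For $r=0$, the optimality equation of an irreducible model has a solution by \cite[Ch.~8]{Put}. For $r=\gamma$, we recall the argument of \cite{HM}. Choose $f$ minimizing the Perron root $e^{\gamma\rho}$ of $M_{f,\theta}$, with positive eigenvector $v=e^{\gamma h}$. If \eqref{OE} failed at some state, changing the action there would give an irreducible matrix $M'$ with $M'v\le e^{\gamma\rho}v$ and $M'v\ne e^{\gamma\rho}v$. Pairing with the positive left eigenvector of $M'$ would show that its Perron root is smaller, a contradiction.

In both cases $|\rho|\le C\|\theta\|_1$. Under a minimizing rule, Jensen's inequality gives $h(s)\ge\E[h(X_1)\mid X_0=s]-2C\|\theta\|_1$. Stopping at the first visit to $s'$ yields $h(s)\ge h(s')-2C\|\theta\|_1D_0$. \eop

\noindent\textit{Proof of Lemma \ref{lemBlock}.} We may assume that the block starts at epoch $0$. Iterating \eqref{OE} with the tower property gives
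\begin{equation}
\CE_r[\xi+h(X_B)]\ge B\rho_r(\theta)+h(X_0)\label{tele}
\end{equation}
for every policy, with equality under $f_{\theta,r}$. This proves (i). It follows that $\rho_r(\theta)=\lim_BB^{-1}\inf_\pi\CE_r[\xi]$, which gives the three final assertions.

For (ii), let $d_t:=\theta\cdot c(X_t,A_t)-\rho_0(\theta)$. Then $|d_t|\le2C$ and
\[
\Big(\sum_{t<B}d_t\Big)^2\le2\sum_{t<B}d_t\sum_{t\le t'<B}d_{t'}.
\]
Given the history up to $X_t$, the factor $d_t$ is known. By (i), the inner sum has conditional mean at most $DC\|\theta\|_1$ in absolute value. Taking expectations proves (ii).

For (iii), the definitions give
\[
\sum_{s'}q_{\theta,r}(s'|s,a)h(s')-\kappa_{\theta,r}(s,a)=\CE_r[h(X_1)\mid X_0=s,A_0=a],
\]
where the right side is computed under $p$. Substitute this in \eqref{OE}, take expectations under $q_{\theta,r}$, and sum over the block. \eop

\noindent\textit{Proof of Lemma \ref{lemCav}.} Each $g_n$ is bounded and upper semicontinuous, because $F$ is closed and $\rho_0\le\rho_\gamma$ are continuous. The hypograph of any such function $g$, cut off from below, is compact. So is its convex hull. Hence $\cav g$ is bounded and upper semicontinuous, and $(\cav g)(u)=\E g(\mu)$ for a finitely-valued $\mu$ with mean $u$. Applying this at each stage gives the properties of $w_n$ and constructs the martingale. Any other martingale with mean $u$ has $\E\sum_ng_n(\mu_n)\le w_0(u)$, by Jensen's inequality and $g_n+w_{n+1}\le w_n$.

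Define $\hat G_t$ as $G_t$ with $\hat\alpha_t$ in place of $\alpha_t$. For a martingale $(\lambda_t)$ with mean $u$, the Lipschitz bound and \eqref{round} give
\[
\E\sum_t|G_t(\lambda_t)-\hat G_t(\lambda_t)|\le C\sum_ju_j\sum_t|\alpha_{j,t}-\hat\alpha_{j,t}|\le CB.
\]
Each sequence $(\lambda_{nB+i})_n$ is a martingale with mean $u$, so
\[
\E\sum_t\hat G_t(\lambda_t)=\frac1B\sum_{i=0}^{B-1}\E\sum_{n<N}g_n(\lambda_{nB+i})\le w_0(u).
\]
Equality holds if $\lambda_t$ equals the optimal $\mu_n$ throughout block $n$ and is constant after the last block. Hence $|W-w_0|\le CB$. \eop

\noindent\textit{Proof of Lemma \ref{lemStep}.} By Pinsker's inequality, $\Ent$ is $1$-strongly concave for the norm $\|\cdot\|_1$. So the function maximized in $\Phi_{n+1}^E(y)$ takes a value of at most $\Phi_{n+1}^E(y)-\|\lambda'-\lambda\|_1^2/(2\eta)$ at each $\lambda'\in E$. Also,
\[
(\lambda'-\lambda)\cdot z-\frac{\|\lambda'-\lambda\|_1^2}{2\eta}\le\frac\eta2\|z\|_\infty^2.
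\]
Therefore $\Phi_{n+1}^E(y+z)\le\Phi_{n+1}^E(y)+\lambda\cdot z+\eta\|z\|_\infty^2/2$. Finally, $w_{n+1}(\lambda)\le w_n(\lambda)-g_n(\lambda)$ gives $\Phi_{n+1}^E(y)\le\Phi_n^E(y)-g_n(\lambda)$. \eop

\section{Proofs for Results from Subsection \ref{sub2}}

\noindent\textit{Proof of Lemma \ref{lemGrowth}.} (i) Under $f$,
\[
n^{-1}\max_s\CE_\gamma[\lambda\cdot S_n\mid X_0=s]=(\gamma n)^{-1}\log\|M_{f,\lambda}^n\|_\infty.
\]
These functions of $\lambda$ are convex by H\"older's inequality, $C$-Lipschitz, and bounded by $C$. They converge to $\rho^f$ by Gelfand's formula. The common Lipschitz bound makes the convergence uniform on $\Delta$, and there are finitely many rules.

(ii) Add $\epsilon>0$ to every entry of every $M_{f,\lambda}$. Choose the rule with the least Perron root, which is at least $e^{\gamma\rho^U(\lambda)}$. Let $v_\epsilon$ be its positive eigenvector, scaled to have maximum $1$. The improvement argument in the proof of Lemma \ref{lemIrr} shows that, for all $(s,a)\in U$,
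\[
e^{\gamma\lambda\cdot c(s,a)}\sum_{s'}p(s'|s,a)v_\epsilon(s')+\epsilon|\cS|\ge e^{\gamma\rho^U(\lambda)}v_\epsilon(s).
\]
Let $v$ be a limit point of $v_\epsilon$ as $\epsilon\to0$, and start from a state with $v(s)=1$. Iterating the limiting inequality gives
\[
\E e^{\gamma\lambda\cdot S_T}\ge\E\big[e^{\gamma\lambda\cdot S_T}v(X_T)\big]\ge e^{\gamma T\rho^U(\lambda)}
\]
for every policy that uses only pairs in $U$. \eop

\noindent\textit{Proof of Lemma \ref{lemRev}.} Let $O:=Q\setminus\bigcup_iK_i$, and describe $Q$ by finitely many affine inequalities. The \emph{pattern} of a point records which sets $K_i$ contain it and which inequalities are tight there. The set $\conv\cl O$ is compact, and its extreme points lie in $\cl O$. It suffices to show that an extreme point shares its pattern with no other point of $\cl O$.

Suppose $z\ne z'$ in $\cl O$ have the same pattern. Fix a sufficiently small $t>0$. For all $y\in O$ close enough to $z$, the point $y':=y+t(y-z')$ avoids the sets $K_i$ that miss $z$ and satisfies the inequalities that are slack at $z$. It satisfies the other inequalities because they hold at $y$ and are tight at $z'$. It also avoids each $K_i$ containing $z$. Indeed, that set contains $z'$, and $y\notin K_i$ lies between $z'$ and $y'$. Thus $y'\in O$. Letting $y\to z$ gives $z+t(z-z')\in\cl O$, so $z$ is not extreme. \eop

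\section{Proofs for Results from Subsection \ref{sub3}}

\noindent\textit{Proof of Lemma \ref{lemCover}.} Replace one set $K_f$ by $\conv\cl(\Delta\setminus\bigcup_{f'\ne f}K_{f'})$. The new set lies in $K_f$, and the family still covers $\Delta$. By Lemma \ref{lemRev}, the new set is a polytope or is empty. Treating the sets one after another, we may assume that all of them are polytopes. Choose affine functions $\ell_1,\ldots,\ell_l$ such that each $K_f$ is cut out of $\Delta$ by some of the inequalities $\ell_i\ge0$.

A \emph{cell} is a nonempty subset of $\Delta$ obtained by imposing either $\ell_i\ge0$ or $\ell_i\le0$ for each $i$. Every cell lies in one $K_f$. To see this, take $K_f$ containing a point $z$ in the relative interior of the cell. If $\ell_i(z)\ge0$ while $\ell_i\le0$ on the cell, then $\ell_i$ vanishes on the cell. So all the inequalities defining $K_f$ hold on the cell.

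Let $\cL$ consist of the vertices of all cells. It contains each $e_j$. Scale the $\ell_i$ so that their nonzero values on $\cL$ have modulus at least $1$, and put $\omega:=\sum_i|\ell_i|$. The function $\psi(\lambda):=\lambda\cdot y-R\omega(\lambda)$ is affine on each cell, so $\max_\Delta\psi=\max_\cL\psi$. If $\lambda,\lambda'\in\cL$ satisfy $\ell_i(\lambda)>0>\ell_i(\lambda')$ for some $i$, then
\[
\max_\cL\psi\ge\psi\Big(\frac{\lambda+\lambda'}2\Big)\ge\frac{\psi(\lambda)+\psi(\lambda')}2+R.
\]
So $\lambda$ and $\lambda'$ cannot both belong to $\cL(y,R)$. Hence no $\ell_i$ takes both signs on $\cL(y,R)$, and this set lies in one cell. \eop

\noindent\textit{Proof of Lemma \ref{lemCycle}.} For $\lambda\in\cL\cap K_f$, the matrix $M:=e^{-\gamma\lambda\cdot b}M_{f,\lambda}$ is irreducible with Perron root at most $1$. Let $v$ be its positive eigenvector with $v(s_0)=1$. Then $e^{\lambda\cdot y_t}v(X_t)$ is a supermartingale under $f$, so
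\[
\E[e^{\lambda\cdot y_\tau};X_\tau=s_0]\le v(s).
\]
Let $\tilde M$ be $M$ with column $s_0$ set to zero. Then
\[
\E[e^{\lambda\cdot y_\tau};X_\tau\ne s_0]=(\tilde M^L\one)(s).
\]
Since $M$ is irreducible, $0\le\tilde M\le M$ and $\tilde M\ne M$, the spectral radius of $\tilde M$ is less than $1$. So the last expression decays exponentially in $L$. There are finitely many pairs $(f,\lambda)$. Set $\phi(s_0):=1$, and elsewhere let $\phi$ be the largest entry of all the vectors $v$. Then $v\le\phi$ and $\phi\ge1$, and the two displays give the result. \eop

\section{Counter Examples}
In both examples $\cS=\{-1,0,1\}$ and $\cA=\{-1,1\}$, and the next state is uniform whatever the current state and action. There are two RS criteria, with weights $\beta^t$. The models are irreducible, and \eqref{OE} gives
\[
\rho_\gamma(\theta)=\gamma^{-1}\log\Big(\tfrac13\sum_s\min_ae^{\gamma\theta\cdot c(s,a)}\Big).
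\]

\begin{ex}\label{exMarkov}\textbf{[Markov policies do not suffice:]}\rm\
Let $\gamma=1/2$, $c_1(\pm1,a)=\pm1$, $c_1(0,a)=a$ and $c_2=-c_1$. With $d:=|\theta_1-\theta_2|\le1$,
\[
\rho_\gamma(\theta)=2\log\frac{2\cosh(d/2)+e^{-d/2}}3.
\]
The numerator is convex in $d$, equals $3$ at $d=0$, and is less than $3$ at $d=1$. So $\rho_\gamma\le0$. By Theorem \ref{thm1}, some policy has $\max_jJ_j\le O(H^{2/3})$. By Theorem \ref{thm2}, some policy has $\bar J\le0$.

Under a randomized Markov policy, the costs $\xi_t:=c_1(X_t,A_t)\in\{-1,1\}$ are independent. For $t\ge1$, each value has probability at least $1/3$. Hence, for all real $z$,
\[
\E e^{z\xi_t}\,\E e^{-z\xi_t}\ge1+\tfrac49(\cosh2z-1)\ge1+\tfrac89z^2.
\]
For $t=0$ the product is at least $1$. Taking $z=\beta^t/2$ gives
\[
J_1+J_2\ge2\sum_{t\ge1}\log\big(1+\tfrac29\beta^{2t}\big)\ge\tfrac4{11}\sum_{t\ge1}\beta^{2t}.
\]
So every Markov policy has $\max_jJ_j\ge\beta^2H/11$, and likewise $\max_j\bar J_j\ge2/11$.

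Now impose the constraints $J_1,J_2\le\beta^2H/22$ with $\beta$ close to $1$. The augmented-state linear program of \cite[Sec.~5]{KBKH} is feasible for large truncation horizons, while no Markov policy is feasible. So averaging a solution of that program over the augmented coordinates need not preserve RS constraints.
\end{ex}

\begin{ex}\label{exConst}\textbf{[Constant multipliers do not suffice:]}\rm\
Let $\gamma=1$, and define
\[
\varphi(y):=\log\frac{e^{2y}+2\cosh y}{e^{2y}+2}\ge0,\qquad\delta:=\int_0^1\varphi(y)\frac{dy}y>0.
\]
For $A\ge2$, let $c(0,a)=(2A+\delta a,\,2A-\delta a)$ and $c(\pm1,a)=(\pm A,\mp A)$. For $\lambda=\frac12(1+v,1-v)$ and $z\in[0,1]$,
\[
\rho(z,v):=\rho_\gamma(z\lambda)=\log\frac{e^{z(2A-\delta|v|)}+2\cosh(Azv)}3.
\]
This is even in $v$ and convex in $|v|$. So the best value of a constant multiplier, $b_0:=\max_v\sum_t\rho(\beta^t,v)$, is attained at $v=0$ or $v=1$. The bounds $(b_0,b_0)$ satisfy the dual inequality for every constant multiplier.

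Let $\psi(z):=\rho(z,1)-\rho(z,0)$. Then $\psi(z)\ge\varphi(Az)-\delta z$, so $I_1:=\int_0^{1/2}\psi(z)\,dz/z\ge\delta/2$. As $A\to\infty$, $\psi(z)\to-\delta z$ uniformly on $[1/2,1]$. Fix $A$ so that $I_2:=\int_{1/2}^1\psi(z)\,dz/z<0$.

Consider the martingale that stays at $v=0$ while $\beta^t>1/2$ and then jumps to $v=\pm1$ with equal probabilities. The expression $(1-\beta)\sum_t\psi(\beta^t)$ is a Riemann sum for $\int_0^1\psi(z)\,dz/z$. Hence, as $\beta\to1$, the value of this martingale exceeds $b_0$ by
\[
H\big(I_1-\max\{0,I_1+I_2\}\big)+o(H)=H\min\{I_1,-I_2\}+o(H).
\]
By Theorem \ref{thm1}, every policy violates one of the bounds $(b_0,b_0)$ by an amount of order $H$.
\end{ex}

\end{document}
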